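# MINIMUM DISTANCE ESTIMATION WITH LIPSCHITZ FUNCTIONS IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

For laws on $\mathbf R^d$, $d\ge3$, that have a density and satisfy a tail condition, minimum Kantorovich and bounded Lipschitz distance estimators over models compact in total variation converge strictly faster than the empirical measure. For $d\ge5$ an asymptotic Pythagorean inequality holds, and regular parametric estimators are $\sqrt n$-consistent at the uniform law on the torus.

*AMS subject classifications.* Primary 60B10, 62G20; secondary 49Q22, 62F12.

*Key words and phrases.* Empirical processes, Lipschitz and bounded Lipschitz functions, Kantorovich distance, minimum distance estimators.

## 1. Introduction and results.

Let

$$\mathrm{Lip}_1=\{f:\mathbf R^d\to\mathbf R,\ |f(x)-f(y)|\le|x-y|\},\qquad BL_1=\{f\in \mathrm{Lip}_1:\ |f|\le1\}.$$

With $\mathcal F$ denoting either class, put

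$$\|P-Q\|=\sup_{f\in\mathcal F}\int f\,d(P-Q).$$

This is the Kantorovich (or 1-Wasserstein) distance in the first case and the dual bounded Lipschitz distance in the second. Total variation distance is written $d_{TV}$.

Let $P_n$ be the empirical measure of independent variables $X_1,\dots,X_n$ with law $P$. Given a model $\mathcal M$ that contains $P$, a *minimum distance estimator* will mean any random $Q_n\in\mathcal M$ with

$$\|P_n-Q_n\|\le\|P_n-P\|. \tag{1}$$

Every minimizer of $\|P_n-Q\|$ over $\mathcal M$ qualifies. By the triangle inequality, $\|Q_n-P\|\le2\|P_n-P\|$. On the line, Giné and Zinn [11] found exactly when this bound is of order $n^{-1/2}$. If $d\ge3$ and $P$ has a density, the bound is at best of order $n^{-1/d}$ [10], however small the model. We show that the estimator does better than the bound.

Call $P$ *admissible* if it has a density and

$$\sum_{j\in\mathbf Z^d}\big[P(j+[0,1)^d)\big]^{1-1/d}<\infty\qquad\text{when }\mathcal F=BL_1, \tag{2}$$

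$$\sum_{j=1}^\infty\big[\mathrm{pr}\{|X_1|>j\}\big]^{1-1/d}<\infty\qquad\text{when }\mathcal F=\mathrm{Lip}_1. \tag{3}$$

These are the conditions of [11], with cubes for intervals and $1-1/d$ for $1/2$. The density need not be smooth, bounded or positive.

**THEOREM 1.** *For each $d\ge3$ there is a function $\omega:[0,\frac12]\to[0,1]$, with $\omega(s)=o(s)$ as $s\to0$, that has the following property. If $P$ is admissible and $Q_n$ are any random probability measures with $d_{TV}(Q_n,P)\to0$ in probability, then for every $s\in[0,\frac12]$,*

$$\|P_n-Q_n\|\ge(1-\omega(s))\|P_n-P\|+s\|Q_n-P\|-o_P(n^{-1/d}). \tag{4}$$

**COROLLARY.** *Let $d\ge3$ and let $P\in\mathcal M$ be admissible. Suppose that every sequence in $\mathcal M$ converging weakly to $P$ converges in total variation. Then every minimum distance estimator satisfies*

$$n^{1/d}\|Q_n-P\|\to0\quad\text{and}\quad \|Q_n-P\|\big/\|P_n-P\|\to0\qquad\text{in probability.}$$

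The hypothesis holds for every model that is compact in total variation, and for the log-concave laws [6]. In a parametric model satisfying it, with $\|P_\theta-P_{\theta_0}\|\ge c|\theta-\theta_0|$, the conclusion gives $\hat\theta_n-\theta_0=o_P(n^{-1/d})$. The ratio need not tend to zero when $d\le2$ (Remark 1), and in this generality the rate cannot be improved (Remark 2).

From dimension five on, $\omega$ is at most quadratic.

**THEOREM 2.** *If $d\ge5$, then $\omega(s)\le C_ds^2$. Consequently there is $c_d>0$ such that, under the hypotheses of Theorem 1,*

$$\|P_n-Q_n\|^2\ge\|P_n-P\|^2+c_d\|Q_n-P\|^2-o_P(n^{-2/d}). \tag{5}$$

At the uniform law on the torus we obtain the parametric rate itself, although the distance being minimized is of order $n^{-1/d}$.

**THEOREM 3.** *Let $d\ge5$ and let $\|\cdot\|$ be the Kantorovich distance on $\mathbf R^d/\mathbf Z^d$. Let $\{P_\theta\}$ be indexed by a neighborhood of $0$ in $\mathbf R^k$, with densities*

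$$p_\theta=1+\theta\cdot h+O(|\theta|^2)\quad\text{in }L_1,$$

*where $h_1,\dots,h_k$ are continuous and linearly independent. Assume that $\|P_\theta-P_0\|\to0$ implies $\theta\to0$. If $P=P_0$ and $Q_n=P_{\hat\theta_n}$ satisfies (1), then $\{n^{1/2}\hat\theta_n\}$ is stochastically bounded.*

The proofs rest on three facts.

1. The supremum defining $\|P_n-P\|$ is nearly attained by a function of size $O(n^{-1/d})$. Such a function hardly distinguishes $P$ from a law close to it in total variation.
2. A slope $s$ can be imposed on this function, keeping its Lipschitz constant, at a relative loss of only $o(s)$.
3. The second variation of the distance is governed by an electrical network on the sample. Its Green function and its conductances satisfy bounds that hold for every configuration of points.

Minimum distance estimators are classically studied through a central limit theorem for the empirical process in the given norm (Pollard [19]). For the Kantorovich distance see Bassetti, Bodini and Regazzini [4] and Bernton, Jacob, Gerber and Robert [5]. The rate theorem in [5] is for $d=1$ and assumes the condition of [11]. The same estimator is the ideal form of the Wasserstein GAN [2]. For smooth models in $\mathbf R^d$, rates better than $n^{-1/d}$ have been obtained by smoothing $P_n$ or by restricting the test functions [16, 18, 20]. We know of no earlier general result of this kind for the unmodified estimator.

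Along the way we prove that, for admissible $P$ with density $p$,

$$n^{1/d}\|P_n-P\|\to\beta\int p^{1-1/d}\qquad\text{in probability}, \tag{6}$$

where $0<\beta<\infty$ depends only on $d$. Asymptotics of this form go back to Dobrić and Yukich [8]. Barthe and Bordenave [3] and Dereich, Scheutzow and Schottstedt [7] give upper and lower bounds with possibly different constants. We use their subadditivity and boundary functional ideas, but we need the two constants to agree, so a proof is included. Rates for empirical transport potentials are studied in [13].

We do not determine the exact rate of parametric estimators at nonuniform laws, nor whether Theorems 2 and 3 hold for $d=3,4$.

## 2. Proofs.

Throughout, $d\ge3$. Constants $C$, and those implied by $\lesssim$, depend only on $d$ unless stated otherwise. We write $\mu(f)=\int f\,d\mu$. Test functions are Lipschitz, and inequalities for their gradients hold almost everywhere. If $Q_n$ is not measurable, probabilities are outer probabilities.

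We begin with the Poisson form of Dudley's estimate [10].

**LEMMA 1.** *Let $N$ be a Poisson process whose intensity $\mu$ has finite mass $m$ and is carried by a cube of side $R$. Let $Y$ be the supremum of $(\mu-N)(f)$ over a class of functions with $|\nabla f|\lesssim1$ and $|f|\lesssim R$ on the cube. Then $E|Y|\lesssim Rm^{1-1/d}$ and $\operatorname{Var}Y\lesssim R^2m$.*

PROOF. On each dyadic subcube of generation $k$, let $f_k$ be the value of $f$ at its center. Since $|f_j-f_{j-1}|\lesssim R2^{-j}$, the Cauchy–Schwarz inequality gives

$$E\sup_f|(\mu-N)(f_k)|\lesssim\sum_{j\le k}R2^{-j}(2^{jd}m)^{1/2}\lesssim Rm^{1/2}2^{k(d/2-1)}. \tag{7}$$

The remainder $f-f_k$ contributes at most $CR2^{-k}m$. Take $2^{kd}$ of order $m$, the case $m<1$ being trivial. Adding a point to $N$ changes $Y$ by at most $CR$, so the variance bound follows from the Poincaré inequality for Poisson processes ([15], Theorem 18.7). □

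Let $\eta$ be Lebesgue measure minus a Poisson process of unit intensity, and let $J=[0,L]^d$. Divide $J$ into dyadic cubes $I$ of side $R$ with centers $x_I$, and put $a_I(x)=f(x_I)+v_I\cdot(x-x_I)$. From (7) and $E|\int_I(x-x_I)\,d\eta|\lesssim R^{1+d/2}$ we get

$$E\sup\Big|\sum_I\eta(1_Ia_I)\Big|\lesssim R^{1-d/2}L^d, \tag{8}$$

the supremum being over $f\in \mathrm{Lip}_1$ with $f(0)=0$ and over all $|v_I|\le1$.

For a cube $I$ and $|v|\le1$ define

$$S_I(v)=\sup\{\eta(g):\ g=0\text{ off }I,\ |\nabla g+v|\le1\},\qquad\beta(v)=\sup_{R>0}R^{-d}ES_{[0,R]^d}(v).$$

Since $S_I(v)$ is nonnegative and superadditive in $I$, the last supremum is also the limit as $R\to\infty$. Reflection gives $ES_I(v)=ES_I(-v)$, and averaging test functions gives $S_I(v)+S_I(-v)\le2S_I(0)$. Hence $\beta(v)\le\beta(0)=:\beta$. By Lemma 1, $\beta<\infty$. Also $\beta>0$, because a cube contains no Poisson point with positive probability. Set

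$$\beta_s=\inf_{|v|\le s}\beta(v),\qquad\omega(s)=1-\beta_s/\beta .$$

Below, $\kappa$ is always the reciprocal of an integer greater than 1.

**LEMMA 2.** *For a cube $I$ of side $R$ there is a random variable $Y_I\ge0$, with $EY_I\lesssim\kappa R^d$, such that*

$$\eta(1_Ig)\le S_I((1-\kappa)v)+Y_I$$

*whenever $|v|\le1$, and $|\nabla g+v|\le1$ and $|g|\le\kappa^2R$ on $I$.*

PROOF. Let $\zeta(x)=\min\{1,\operatorname{dist}(x,I^c)/(\kappa R)\}$. Then

$$|\nabla(\zeta g)+v|=|\zeta(\nabla g+v)+(1-\zeta)v+g\nabla\zeta|\le1+\kappa,$$

so $(1-\kappa)\zeta g$ is a test function for $S_I((1-\kappa)v)$. What remains of $g$ is $\kappa\zeta g+(1-\zeta)g$. Both $\zeta g$ and $(1-\zeta)g$ are 3-Lipschitz on $I$. The second is bounded by $\kappa R$ and vanishes outside $C\kappa^{1-d}$ subcubes of side $\kappa R$. Apply Lemma 1 to $I$ for the first term, and to each of these subcubes for the second. □

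The next proof uses quantitative differentiation, in the spirit of Dorronsoro [9].

**LEMMA 3.** (a) $\displaystyle\limsup_{L\to\infty}L^{-d}E\sup\{\eta(1_Jf):\ f\in \mathrm{Lip}_1,\ f(0)=0\}\le\beta$.

(b) *Given $s\le\frac12$ and $0<\varepsilon<1$, there are $R_0$ and, for large $L$, variables $U_L\ge0$ with $EU_L\lesssim\varepsilon$, such that the following holds. Let $f(0)=0$ and $|\nabla f|\le s$, and let $\nabla f$ oscillate by at most $\varepsilon$ on cubes of side $2R_0$. Then there is a function $g$ vanishing off $J$ with*

$$|g|\le2R_0,\qquad|\nabla(f+g)|\le1+2\varepsilon,\qquad\eta(1_J(f+g))\ge(\beta_s-U_L)L^d.$$

PROOF. (a) Fix $\kappa$ and a finite $\kappa^2/d$-net $V$ of the unit ball. Call a dyadic subcube $I$ of side $R$ *flat* for $f$ if $|f-a_I|\le\kappa^2R$ on $I$ for some $v_I\in V$. Let $E_k$ denote averaging over the cubes of generation $k$.

There is $j=j(\kappa)$ such that every nonflat $I$ of generation $k$ satisfies

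$$\int_I|E_{k+j}\nabla f-E_k\nabla f|^2\ge|I|/j.$$

Otherwise, rescaling gives functions $f_j\in \mathrm{Lip}_1$, $f_j(0)=0$, for which the unit cube is nonflat and $E_j\nabla f_j-E_0\nabla f_j\to0$ in $L_2$. A subsequence converges uniformly. The gradient of its limit has the same average on every dyadic cube, so the limit is affine. This contradicts nonflatness.

Martingale differences are orthogonal and $|\nabla f|\le1$. The nonflat cubes of all generations therefore have total volume at most $j^2L^d$.

Now fix a generation, of side $R$, and put $v_I=0$ on its nonflat cubes. On a flat cube, Lemma 2 bounds $\eta(1_I(f-a_I))$ by

$$\beta R^d+\sum_{v\in V}\big|S_I((1-\kappa)v)-ES_I((1-\kappa)v)\big|+Y_I .$$

On a nonflat cube we use the bound $CR^d+|Y'_I-EY'_I|$, where $Y'_I$ is the supremum of $\eta(1_Ig)$ over $g\in \mathrm{Lip}_1$ with $g(x_I)=0$. The random terms in these bounds do not depend on $f$.

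Sum over $I$, add the affine parts, and average over $K$ consecutive generations with $R\ge2^K$. By (8) and Lemma 1, the upper limit in (a) is at most

$$\beta+C\kappa+C|V|2^{K(1-d/2)}+Cj^2/K.$$

Let $K\to\infty$ and then $\kappa\to0$.

(b) Let $V$ be a finite $\varepsilon$-net of $\{|v|\le s\}$. Choose $R_0$ so that, for $R\ge R_0$, we have $|V|R^{1-d/2}\le\varepsilon$ and $ES_{[0,R]^d}(v)\ge(\beta_s-\varepsilon)R^d$ for all $v\in V$. Use the generation with $R_0\le R<2R_0$.

On each $I$, choose $v_I\in V$ within $2\varepsilon$ of $\nabla f$, and let $g$ attain $S_I(v_I)$ there. The two bounds on $g$ hold. Moreover,

$$\eta(g)\ge(\beta_s-\varepsilon)L^d-\sum_I\sum_{v\in V}|S_I(v)-ES_I(v)|,$$

and $\eta(1_I(f-a_I))\ge-2\varepsilon Y'_I$. Lemma 1 and (8) complete the proof. □

When $L^d=n$, let $\eta_n$ be Lebesgue measure on $J$ minus unit masses at $n$ independent uniform points. Couple $\eta_n$ with $\eta$ by adding or deleting points. On functions bounded by $CL$, the supremum of the difference has mean at most $CLn^{1/2}=o(n)$. Thus Lemma 2, with $I=J$, gives

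$$\limsup_n\ n^{-1}E\sup\{\eta_n(g):\ |\nabla g+v|\le1,\ |g|\le\kappa^2L\}\le\beta((1-\kappa)v)+C\kappa. \tag{9}$$

**LEMMA 4.** *$\omega(s)=o(s)$ as $s\to0$.*

PROOF. Let $W_n=\sup\{\eta_n(f):f\in \mathrm{Lip}_1\}$, and let $W_n-\Delta_K$ be the same supremum restricted to $|f|\le K$. Lemma 3(a) bounds $EW_n$ from above. Tiling $J$ by cubes of side $K$ bounds the restricted supremum from below. Together they give

$$EW_n/n\to\beta,\qquad\delta(K):=\limsup_nE\Delta_K/n\to0\quad(K\to\infty).$$

Let $\pi(dx,dy)$ be an optimal transport plan from Lebesgue measure to the sample, and write $r=|x-y|$. Let $f$ attain the restricted supremum, and put $e=r-f(x)+f(y)\ge0$. By Kantorovich duality, $\int e\,d\pi=\Delta_K$. Since $e\ge r-2K$, the choice $K=R/4$ shows that

$$\int_{r>R}r\,d\pi\le2\Delta_{R/4}\qquad\text{for every }R. \tag{10}$$

Return to a general $K$. For $s=|v|\le\frac14$ define

$$w(x)=(1-2s)f(x)+v\cdot x,\qquad F(x)=\min\Big\{v\cdot x+4K,\ \min_z\,[w(z)+|x-z|]\Big\},$$

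where $z$ runs over the sample. Both functions are 1-Lipschitz. We have $F\ge w$, with equality on the sample, and $|F-v\cdot x|\le4K$. Also

$$\eta_n(F)=W_n-\int\lambda\,d\pi,\qquad\text{where }\lambda=r+w(y)-F(x).$$

Because $F\ge w$, we always have $\lambda\le e+3sr$. We show that $\lambda\le2e$ outside a small set.

If $F(x)=v\cdot x+4K$, then $\lambda\le(1+s)r-3K\le2e$. Otherwise $F(x)=w(z)+|x-z|$ for some $z$. Put $t=|x-z|+f(z)-r-f(y)$, so that $t\ge-e$. Then

$$\lambda=-t-2s(f(y)-f(z))+v\cdot(y-z)\le-t+3s|y-z|,$$

and also

$$\lambda=-(1-2s)t+2s(r-|x-z|)+v\cdot(y-z)\le e+s(3r-|x-z|).$$

So $\lambda>2e$ forces $z\ne y$, $|x-z|<3r$ and $|t|\le3s|y-z|$.

Fix sample points $y\ne z$ and let $D=|y-z|$. Use the spheroidal coordinates

$$a=(|x-z|+|x-y|)/D,\qquad b=(|x-z|-|x-y|)/D.$$

After integrating out rotations about the line $yz$, the volume element is a constant times

$$D^d(a^2-b^2)\big[(a^2-1)(1-b^2)\big]^{(d-3)/2}\,da\,db\ \le\ D^da^{d-1}\,da\,db .$$

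If $r\le R$ and $\lambda>2e$, then $aD\le4R$ and $b$ lies in a fixed interval of length $6s$. Hence $x$ lies in a set of volume at most $CsR^d$. The expected number of pairs with $D\le4R$ is at most $CnR^d$. With (10) this yields

$$E\int\lambda\,d\pi\le2E\Delta_K+6sE\Delta_{R/4}+Cs^2R^{2d+1}n.$$

Apply (9) to $g=F-v\cdot x$, noting that $E\eta_n(v\cdot x)=0$. Replace $v$ by $v/(1-\kappa)$, and let $\kappa\to0$ and $K\to\infty$. For $|v|<\frac14$ and every $R$ we obtain

$$\beta(v)\ge\beta-6|v|\delta(R/4)-C|v|^2R^{2d+1}.$$

Thus $\limsup_{s\to0}\omega(s)/s\le6\delta(R/4)/\beta$, and $R$ is arbitrary. □

**PROOF OF THEOREM 1.** Put $\ell=n^{-1/d}$ and $b=\int p^{1-1/d}$. Extend the norm to measures of any total mass by $\|\mu\|=\sup_{f\in\mathcal F}\mu(f-f(0))$.

For an integrable $q\ge0$, define

$$\Lambda(q)=\sum_{j}\Big(\int_{j+[0,1)^d}q\Big)^{1-1/d}\quad\text{or}\quad\Lambda(q)=\sum_{k\ge0}2^k\Big(\int_{A_k}q\Big)^{1-1/d},$$

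according as $\mathcal F$ is $BL_1$ or $\mathrm{Lip}_1$. Here $A_0$ is the unit ball and $A_k=\{2^{k-1}<|x|\le2^k\}$. Admissibility gives $\Lambda(p)<\infty$, and Hölder's inequality gives $\int q^{1-1/d}\lesssim\Lambda(q)$. Let $Z_q=q\,dx-N/n$, where $N$ is Poisson with intensity $nq$. By Lemma 1, $E\|Z_q\|\lesssim\ell\Lambda(q)$.

Fix $0<\varepsilon<1$. By truncation and approximation in $L_1$, choose $p'=\sum_kc_k1_{J_k}$, with finitely many nonoverlapping cubes $J_k$ and $c_k>0$, such that $\Lambda(|p-p'|)\le\varepsilon$. Couple the processes so that

$$Z_p-Z_{p'}=Z_{(p-p')^+}-Z_{(p-p')^-},$$

and obtain the sample from the points of $Z_p$ by adding or deleting points. This last step costs $O(n^{-1/2})$ in mean, since (3) implies $E|X_1|<\infty$. Hence

$$\limsup_n\ \ell^{-1}E\|P-P_n-Z_{p'}\|\lesssim\varepsilon. \tag{11}$$

Dilation by $(nc_k)^{1/d}$ turns $nZ_{p'}$ on $J_k$ into $\eta$ on a cube of volume $nc_k|J_k|$. Bounded constants may be subtracted from test functions on each $J_k$, because $E|Z_{p'}(J_k)|=O(n^{-1/2})$. Lemma 3(a) and (11) now give

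$$\limsup_n\ \ell^{-1}E\|P_n-P\|\le\beta b. \tag{12}$$

For the lower bound, take $\varphi\in\mathcal F$ and let $\varphi'$ be its mollification at scale $K\ell$. Then $\varphi'\in\mathcal F$, $|\varphi'-\varphi|\le K\ell$, and $\nabla\varphi'$ has Lipschitz constant at most $C/(K\ell)$. If $K$ is large enough in terms of $s$, $\varepsilon$ and $p'$, Lemma 3(b) applies to $s\varphi'$ on every dilated $J_k$.

Scale back the resulting functions and add them. This gives $F=s\varphi'+g$, with $F/(1+2\varepsilon)\in\mathcal F$ for large $n$, and

$$|F-s\varphi|\le C'\ell,\qquad(P-P_n)(F)\ge\ell(\beta_sb-U_n).$$

Here $C'$ does not depend on $n$ or $\varphi$. The variable $U_n\ge0$ does not depend on $\varphi$, and $\limsup EU_n\lesssim(1+b)\varepsilon$ by (11).

Test $Q-P_n$ against $F$ and take the supremum over $\varphi$. Simultaneously for all probability measures $Q$,

$$(1+2\varepsilon)\|P_n-Q\|\ge s\|Q-P\|+\ell\big(\beta_sb-U_n-2C'd_{TV}(Q,P)\big). \tag{13}$$

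Taking $Q=P$ and $s=0$, and recalling that $\varepsilon$ is arbitrary, we get $\ell^{-1}\|P_n-P\|\ge\beta b-o_P(1)$. With (12), this proves (6).

Now take $Q=Q_n$. If $\|P_n-Q_n\|\ge3\|P_n-P\|$, then (4) follows from the triangle inequality, since $s\le\frac12$. Otherwise the factor $1+2\varepsilon$ in (13) costs at most $6\varepsilon\|P_n-P\|$. As $\varepsilon$ is arbitrary, (13) and (6) give (4). Lemma 4 supplies $\omega(s)=o(s)$. □

**PROOF OF THE COROLLARY.** By (1) and (6), $\|Q_n-P\|\to0$ in probability. The hypothesis on $\mathcal M$ then gives $d_{TV}(Q_n,P)\to0$ in probability. From (1) and (4),

$$\|Q_n-P\|\le\frac{\omega(s)}s\|P_n-P\|+o_P(n^{-1/d})$$

for each $s\in(0,\frac12]$. Use (6) and let $s\to0$. □

REMARK 1. Let $d\le2$, let $P$ be uniform on $[0,1]^d$, and let $H_n$ be the histogram with cells of side $\delta_n$. Take $\delta_n\asymp n^{-3/4}$ if $d=1$, and $\delta_n\asymp n^{-1/2}(\log n)^{1/4}$ if $d=2$. Then $d_{TV}(H_n,P)\le\varepsilon_n$ with probability tending to one, for some $\varepsilon_n\to0$. By [11] and [1],

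$$\|H_n-P_n\|\lesssim\delta_n=o_P(\|P_n-P\|).$$

The model consisting of $P$ and, for every $n$, the finitely many values of $H_n$ within $\varepsilon_n$ of $P$ is compact in total variation. Its exact minimizers satisfy $\|Q_n-P\|/\|P_n-P\|\to1$ in probability.

REMARK 2. Let $d\ge3$, let $P$ be uniform on $[0,1]^d$, and let $1\ge\varepsilon_n\downarrow0$ arbitrarily slowly. Let $H_n$ be the histogram with cells of side $1/n$. The model consisting of $P$ and all possible values of $(1-\varepsilon_n)P+\varepsilon_nH_n$, $n\ge1$, is compact in total variation. An exact minimizer satisfies

$$\|P_n-Q_n\|\le(1-\varepsilon_n)\|P_n-P\|+C\varepsilon_n/n.$$

Hence $\|Q_n-P\|\ge\varepsilon_n(\|P_n-P\|-C/n)$, so the convergence in the Corollary can be arbitrarily slow.

For Theorems 2 and 3 we need the second variation of a periodic problem. Let $T=\mathbf R^d/L\mathbf Z^d$, and regard functions on $T$ as periodic functions on $\mathbf R^d$. Let $\mu=\sum m_y\delta_y$ have finitely many atoms in $T$, all of positive mass. Let $q$ be continuous with $\frac12\le q\le2$ and $\int_Tq=\mu(T)$, and let $|v|\le\frac12$. Define

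$$W=\max\Big\{\int_Tuq-\mu(u):\ u\text{ periodic},\ |\nabla u+v|\le1\Big\}.$$

A maximizer with $\int_Tu=0$ is called a *potential*. It is $\frac32$-Lipschitz, so $|u|\lesssim L$.

Lift the atoms to $\mathbf R^d$. Sums over atoms $y$, or over unordered pairs $\{y,z\}$, are taken modulo the lattice. Put

$$C_y=\{x:\ u(x)-u(y)=|x-y|-v\cdot(x-y)\},\qquad\Gamma_{yz}=C_y\cap C_z,$$

and write $r_y=|x-y|$ and $\nu_y=(x-y)/r_y$. With $dS$ denoting surface measure, let

$$a_{yz}=\int_{\Gamma_{yz}}\frac{q\,dS}{|\nu_y-\nu_z|},\qquad\chi=\sum_{\{y,z\}}a_{yz}|y-z|^2,\qquad d\sigma=|\nu_y-\nu_z|\,dS\ \text{ on }\Gamma_{yz}.$$

For periodic $g=(g_y)$, let $(\mathcal Lg)_y=\sum_za_{yz}(g_y-g_z)$, where $z$ runs over all lifted neighbors of $y$.

Differentiation formulas like the following are standard in semidiscrete transport; see [14]. We give a proof because our cost is not smooth.

**PROPOSITION 1.** *The potential is unique. The cells $C_y$ partition $\mathbf R^d$ up to null sets, $\int_{C_y}q=m_y$, and*

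$$\int_{\partial C_y}r_y^{\,b+1}\,d\sigma=2(d+b)\int_{C_y}r_y^{\,b}\,dx,\qquad b\ge-1. \tag{14}$$

*Suppose that $(m,q,v)$ depends affinely on $t$, subject to the assumptions above. Then $w_y=u(y)$ is $C^1$ and $W$ is $C^2$ in $t$. If $v$ is fixed, then*

$$\dot u=\dot w_y\ \text{ a.e. on }C_y,\qquad(\mathcal L\dot w)_y=\int_{C_y}\dot q-\dot m_y . \tag{15}$$

*If only $v$ moves, at unit speed, then $\ddot W\ge-\chi$.*

PROOF. For periodic weights $w$, let

$$u_w(x)=\min_y\,[w_y+|x-y|-v\cdot(x-y)],\qquad\Phi(w)=\int_Tu_wq-\sum m_yw_y.$$

The function $\Phi$ is concave, and $\Phi\le W$. Let $u$ be a potential and $w_y=u(y)$. By duality, an optimal plan for the cost $|x-y|-v\cdot(x-y)$ sends to $y$ only points of $C_y$. So the cells cover space, $u=u_w$, and $\Phi(w)=W$.

For $z\neq y$ put $c_{yz}=w_y-w_z+v\cdot(y-z)$. Then $|c_{yz}|<|y-z|$, since equality would confine one of the two cells to a half-line. For these weights, and for all nearby ones, squaring the inequality $r_y+c_{yz}\le r_z$ shows that the cell of $y$ is $\{y+r\nu:\ |\nu|=1,\ 0\le r\le\rho_y(\nu)\}$, where

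$$\frac1{\rho_y(\nu)}=\max_{z\ne y}\frac{2\,[\nu\cdot(z-y)+c_{yz}]}{|z-y|^2-c_{yz}^2}.$$

Cells have diameter at most $CL$, so only finitely many $z$ matter. The coefficients of the affine function of $\nu$ on the right determine $(z-y,c_{yz})$. Thus the maximum is attained by a single $z$ for almost every $\nu$. It follows that overlaps of cells are null, so that $\int_{C_y}q=m_y$. By dominated convergence, integrals of continuous functions over cells are $C^1$ in $(w,v)$.

On $\Gamma_{yz}$ the outer normal of $C_y$ is $(\nu_y-\nu_z)/|\nu_y-\nu_z|$. Therefore

$$d\sigma=2\rho_y^{d-1}\,d\nu,\qquad\partial\rho_y/\partial c_{yz}=-2/|\nu_y-\nu_z|^2 .$$

The first identity gives (14). Together they show that mass passes from $C_y$ to $C_z$ at rate $a_{yz}\dot c_{yz}$. Hence the Hessian of $\Phi$ in $w$ is $-\mathcal L$.

The graph $\{a_{yz}>0\}$ on the atoms of $T$ is connected, since every nonempty proper union of cells has positive perimeter. So $\mathcal L$ is positive definite modulo constants. Uniqueness follows by concavity, and the implicit function theorem gives the smoothness assertions and (15).

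Finally, suppose only $v$ moves. With $w$ held fixed, the second derivative of $\Phi$ is $-\sum a_{yz}(\dot v\cdot(y-z))^2\ge-\chi$. Since $W\ge\Phi$, with equality at the point considered, $\ddot W\ge-\chi$. □

From now on $d\ge5$ and $L^d=n$ is large. Let $k_R$ be the uniform probability density on the ball of radius $R$, and let

$$\gamma=3+2/(d-1).$$

The next two lemmas are deterministic. The first adapts the level set method of [17].

**LEMMA 5.** *Suppose that all $m_y$ equal 1, except for at most two which are smaller. Let $\sum_y|(\mathcal Lg)_y|\le2$. Regard $g$ as the function equal to $g_y$ on $C_y$, normalized by $\int_Tg=0$. Then*

$$\int_T|g|\lesssim L^2,\qquad\int_T(g*k_R)^2\lesssim R^{4-d}\quad(1\le R\le L/2).$$

PROOF. It suffices to prove the bounds when $g$ is normalized to have median zero. Let $M(t)=|\{g>t\}|$ and $\psi=\min\{(g-t)^+,t\}$. Then

$$\sum a_{yz}(\psi_y-\psi_z)^2\le\sum_y\psi_y(\mathcal Lg)_y\le2t.$$

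By (14) with $b=-1$, $\sigma(\partial C_y)\lesssim|C_y|^{1-1/d}$. All but at most two cells have volume between $\frac12$ and 2. So

$$\sum_{g_y>t}\sigma(\partial C_y)\lesssim M(t)+M(t)^{1-1/d}.$$

The coarea formula, the isoperimetric inequality on $T$ and the Cauchy–Schwarz inequality now give

$$tM(2t)^{1-1/d}\lesssim\sum|\psi_y-\psi_z|\,S(\Gamma_{yz})\lesssim\big[t\big(M(t)+M(t)^{1-1/d}\big)\big]^{1/2}. \tag{16}$$

Put $B(t)=t^{-d/(d-2)}+t^{-d/(d-1)}$. Considering $t\le1$ and $t\ge1$ separately shows that

$$B(t)+B(t)^{1-1/d}\lesssim tB(2t)^{2-2/d}.$$

The number $A=\sup_{t>0}M(t)/B(t)$ is finite. If $A\ge1$, then (16) gives $A^{2-2/d}\lesssim A$. Hence $M\lesssim B$, and the same bound holds for $-g$.

Consequently, for $0<\tau\le1$,

$$\int_{|g|>\tau}|g|\lesssim\tau^{-2/(d-2)},\qquad\int_{|g|\le\tau}g^2\lesssim\tau^{(d-4)/(d-2)}.$$

The choice $\tau=L^{2-d}$ gives the first assertion. For the second, take $\tau=R^{2-d}$ and apply Young's inequality to each part of $g$, using $\int k_R=1$ and $\int k_R^2\lesssim R^{-d}$. □

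**LEMMA 6.** *If all $m_y=1$, then $\chi\lesssim\sum_y\int_{C_y}r_y^\gamma\,dx$.*

PROOF. Label each adjacent pair so that $c=c_{zy}\ge0$, and put $D=|y-z|$. On $\Gamma_{yz}$ we have $r_y-r_z=c$, and the law of cosines gives $r_yr_z|\nu_y-\nu_z|^2=D^2-c^2$. Therefore

$$a_{yz}D^2\le2\,\frac{D^2}{D^2-c^2}\int_{\Gamma_{yz}}r_yr_z\,d\sigma. \tag{17}$$

The fraction is large only if $C_z$ is thin, and a thin cell of unit mass must be long. To quantify this, let $\lambda$ be the median of $r_z$ on $C_z$ for Lebesgue measure. Since $|C_z|\ge\frac12$, we have $\lambda^\gamma\le4\int_{C_z}r_z^\gamma$.

Let $x\in C_z$ with $r_z\le\lambda$. Then $r_y-r_z\ge c$ and $r_y+r_z\le D+2\lambda$. By Heron's formula, the squared distance from $x$ to the line $yz$ is

$$\frac{[(r_y+r_z)^2-D^2]\,[D^2-(r_y-r_z)^2]}{4D^2}\le\lambda(\lambda+D)\frac{D^2-c^2}{D^2}.$$

These points have volume at least $\frac14$ and lie in a cylinder of length $2\lambda$ about that line. Hence

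$$\frac{D^2}{D^2-c^2}\lesssim\lambda^{\gamma-2}(\lambda+D).$$

On $\Gamma_{yz}$ we have $r_z\le r_y$ and $D\le2r_y$. Separating the cases $\lambda\le r_y$ and $\lambda>r_y$ in (17), we find

$$a_{yz}D^2\lesssim\int_{\Gamma_{yz}}\big(r_y^{\gamma+1}+\lambda^\gamma r_z\big)\,d\sigma .$$

Sum over the pairs. Apply (14) with $b=\gamma$ to the first term. For the second, note that $\lambda$ depends only on $z$, and apply (14) to $C_z$ with $b=0$, using $|C_z|\le2$. □

We now let the atoms be random. Combining a variance inequality with Green function bounds is a familiar method in stochastic homogenization; see Gloria and Otto [12].

**LEMMA 7.** *Let $\mu$ consist of unit masses at $n$ independent uniform points of $T$. Fix $|v|\le\frac12$, and let $u$ be the potential for $q=1$.*

(a) *For $0<p<d-2$, $E|u(x)|^p\le C(d,p)$, and $\sup|u|=o_P(L)$. For bounded nonrandom $h$,*

$$E\Big(\int_Tuh\Big)^2\lesssim nL^4\sup|h|^2.$$

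(b) *There is a random variable $\Theta$ with $E\Theta\lesssim n$ that has the following property. If $|q-1|\le1/L$ and the potential $u'$ for $(\mu,q,v)$ satisfies $|u'-u|\le1$, then its cells satisfy $\sum_y\int_{C_y}r_y^\gamma\le\Theta$.*

PROOF. (a) The law of $u$ is translation invariant and $\int_Tu=0$, so $Eu(x)=0$.

Replace one sample point by an independent copy, passing through masses $1-t$ and $t$ at the two points. For $0<t<1$, (15) shows that Lemma 5 applies to $\dot u$. The potential is continuous at $t=0$ and $t=1$, because uniform limits of potentials are potentials and these are unique. So the total change in $u$ obeys both bounds of Lemma 5.

The Efron–Stein inequality now gives the bound on $\int_Tuh$, and also

$$nE(u*k_R(x))^2=E\int_T(u*k_R)^2\lesssim nR^{4-d}.$$

Since $|u-u*k_R|\le2R$, it follows that $\mathrm{pr}\{|u(x)|>3R\}\lesssim R^{2-d}$ for $1\le R\le L/2$. As $|u|\lesssim L$, this proves the moment bound. Applying it at the points of a finite $\varepsilon L$-net gives $\sup|u|=o_P(L)$.

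(b) Let $F=|u'|^\gamma\operatorname{sign}u'$. On $C_y$ we have $u'(x)-u'(y)\ge r_y/2$, and so $r_y^\gamma\lesssim F(x)-F(y)$. Therefore

$$\sum_y\int_{C_y}r_y^\gamma\lesssim\int_TFq-\mu(F).$$

Convolve $k_1$ with the gradient of the Green function of $T$. This gives a vector field $K$ on $T$ with

$$\operatorname{div}K=k_1-1/n,\qquad\int_TK=0,\qquad|K(x)|\lesssim(1+\operatorname{dist}(x,0))^{1-d}.$$

Then

$$\int_TFq-\mu(F)=\int_TF(q-1)+\int_T\nabla F\cdot(\mu*K)+\mu(F*k_1-F).$$

Use $|u'|\lesssim L$ in the first term and $|\nabla F|\lesssim(1+|u|)^{\gamma-1}$ in the others. We see that one may take

$$\Theta=C\int_T(1+|u|)^{\gamma-1}\big(1+|\mu*K|+\mu*k_1\big).$$

At each point, $\mu*K$ and $\mu*k_1$ are sums of independent bounded variables, with total mean and variance $O(1)$. All their moments are therefore bounded uniformly in $n$. Since $\gamma-1\le\frac52<d-2$, Hölder's inequality and (a) give $E\Theta\lesssim n$. □

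**PROOF OF THEOREM 2.** Write $W(v)$ for the value of the problem in Lemma 7 with $q=1$. By Lemmas 6 and 7, $E\chi\lesssim n$ uniformly in $|v|\le\frac12$. By reflection, $EW(v)=EW(-v)$. Integrating $\ddot W\ge-\chi$ twice along the segment from $-v$ to $v$ gives

$$EW(v)\ge EW(0)-C|v|^2n.$$

Functions vanishing on $\partial J$ extend periodically, so $\liminf EW(0)/n\ge\beta$.

On the other hand, $W(v)=\eta_n(u)$, and $|u|\le\kappa^2L$ with probability tending to one. The exceptional event contributes $o(n)$ to $EW(v)$, because $EW(v)^2\lesssim n^2$ by Lemma 1 and the coupling of $\eta_n$ with $\eta$. Thus (9) gives

$$\beta((1-\kappa)v)+C\kappa\ge\beta-C|v|^2.$$

Replacing $v$ by $v/(1-\kappa)$ and letting $\kappa\to0$, we obtain $\omega(s)\le C_ds^2$ for $s<\frac12$. Take $C_d\ge4$, which also covers $s=\frac12$.

For (5), put $a=\|P_n-P\|$, $b=\|Q_n-P\|$ and $c=\|P_n-Q_n\|$. If $b>4a$, then $c\ge3b/4$, so $c^2\ge a^2+b^2/2$.

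On the event $b\le4a$, all three quantities are $O_P(n^{-1/d})$. By using finite grids of values of $s$, we see from (4) that

$$c\ge(1-C_ds^2)a+sb-o_P(n^{-1/d})$$

uniformly in $s\in[0,\frac12]$ on this event. Take $s=b/(2C_da)$ and square. This gives (5) with $c_d=1/(2C_d)$. □

**PROOF OF THEOREM 3.** Constants may now depend on the model. By (1) and Lemma 1, $\|P_{\hat\theta_n}-P_0\|=O_P(1/L)$. So $\hat\theta_n\to0$ in probability, and linear independence of the $h_i$ then gives $\hat\theta_n=O_P(1/L)$.

Dilate the torus by $L$ and take $v=0$. For a unit vector $e\in\mathbf R^k$ put $h_e(x)=e\cdot h(x/L)$, which has integral zero. Let $u_t$ and $W_e(t)$ be the potential and the value for $q=1+th_e$, and write $u=u_0$. By (15),

$$(\mathcal L\dot w)_y=H_y:=\int_{C_y}h_e,\qquad|H_y|\lesssim1.$$

If $\mathcal Lg=\delta_y-\delta_z$, the symmetry of $\mathcal L$ gives $\dot w_y-\dot w_z=\sum_{y'}H_{y'}g_{y'}$. By Lemma 5 this is $O(L^2)$, and so $|\dot u_t|\lesssim L^2$. Hence there is $c>0$ such that Lemma 7(b) applies for all $e$ and all $0\le t\le t_0:=cL^{-2}$.

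Fix $A\ge1$ and work on the event $\{\Theta\le An\}$, whose probability is at least $1-C/A$. By Lemma 6, $\chi\lesssim An$ for all these $e$ and $t$. Also

$$W_e'(t)=\int_Tu_th_e,\qquad W_e''(t)=\sum_y\dot w_yH_y=\sum a_{yz}(\dot w_y-\dot w_z)^2.$$

By linear independence, there are periodic 1-Lipschitz functions $\varphi_e$ with $\int_T\varphi_eh_e\gtrsim nL$, uniformly in $e$. Since $\sum_y\int_{C_y}r_y\le n+\Theta$, for large $n$ we also have $\sum_y\varphi_e(y)H_y\gtrsim nL$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_y\varphi_e(y)H_y\Big)^2=\Big(\sum a_{yz}(\varphi_e(y)-\varphi_e(z))(\dot w_y-\dot w_z)\Big)^2\le\chi\,W_e''(t).$$

Thus, for some $c'>0$,

$$W_e''(t)\ge c'nL^2/A,\qquad0\le t\le t_0 . \tag{18}$$

Furthermore $|W_e'(0)|\le G:=|\int_Tu(x)h(x/L)\,dx|$, and $G=O_P(n^{1/2}L^2)$ by Lemma 7(a).

Let $\theta=|\theta|e\neq0$ be small, and put $t=\min\{|\theta|,t_0\}$. Using $u_t$ as a test function, and then (18), we get

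$$\begin{aligned}nL\|P_n-P_\theta\|&\ge W_e(t)+(|\theta|-t)W_e'(t)-Cn|\theta|^2\sup|u_t|\\&\ge nL\|P_n-P_0\|+|\theta|\Big[\frac{c'nL^2t}{2A}-G-Cn|\theta|(1+\sup|u|)\Big].\end{aligned}$$

By (1), the bracket is nonpositive at $\theta=\hat\theta_n$, unless $\hat\theta_n=0$. Since $\sup|u|=o_P(L)$, in either case

$$\min\{|\hat\theta_n|,t_0\}\le O_P(n^{-1/2})+|\hat\theta_n|\,o_P(1/L).$$

The right side is $o_P(L^{-2})$, because $d\ge5$ and $\hat\theta_n=O_P(1/L)$. So the minimum equals $|\hat\theta_n|$, except on an event whose probability tends to zero. Absorbing the last term gives $\hat\theta_n=O_P(n^{-1/2})$ on $\{\Theta\le An\}$. Since $A$ is arbitrary, the theorem follows. □
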